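# Bayesian model predictive control: Tight bounds on the trade-off between regret and constraint violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) is valued for its handling of constraints, so a learning scheme should approach both the cost and the safety of the MPC that knows the plant. Bayesian MPC has Bayesian regret $\tilde O(\sqrt T)$ against this controller over $T$ episodes. Since the objective contains the soft-constraint penalty, this bound has also been read as a bound on constraint violation. We determine what is achievable when violations on one plant cannot be offset by savings on another. We consider linear systems with an exciting initial state and a known Lipschitz convex objective that is strongly convex in the input. The expected cost-to-go and violation-to-go are assumed Lipschitz. In this class, Bayesian MPC can have zero regret and linear violation on a plant whose own MPC never violates the constraints. For $R\le T^{4/5}$, every algorithm with regret at most $R$ has worst-case excess violation of order at least $T/\max\{R,T^{2/3}\}^{1/4}$. We match this bound up to logarithms once $R$ exceeds a multiple of $\sqrt T\log T$. The price of square-root regret is therefore $\tilde\Theta(T^{5/6})$ violation. If the objective is unknown, there is a fixed problem on which no algorithm makes both quantities sublinear.

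**Keywords:** posterior sampling, predictive control, soft constraints, regret, lower bounds

## 1. Introduction

Control systems often reach their best performance close to their operating limits. MPC handles such limits by repeatedly optimizing a predicted trajectory. In nominal MPC, the prediction ignores disturbances, and state constraints are softened by a penalty to keep the problem feasible (Kerrigan and Maciejowski, 2000). Each plant model thereby defines a compromise between cost and violation in closed loop.

When the model is unknown, this compromise has to be learned. Wabersich and Zeilinger (2020a) propose Bayesian MPC, which in each episode applies the nominal MPC of a model drawn from the posterior. Building on Osband et al. (2013) and Osband and Van Roy (2014), they bound its regret against the MPC of the true model. They conclude their analysis by remarking that this regret also bounds the cumulated expected violation. Wabersich and Zeilinger (2020b, Theorem III.5) bound the number of unsafe episodes under the hypothesis that the true-parameter MPC needs no slack. This leaves open what can be guaranteed when some plausible plants do need slack.

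Related results do not answer the question. Later analyses of posterior sampling for continuous control (Fan and Ming, 2021; Flynn et al., 2026) and the analysis of regret against an MPC oracle by Dogan et al. (2021) concern the regret in a single objective. In constrained Markov decision processes, regret and violation can both be $\tilde O(\sqrt T)$, but the benchmark is the optimal policy for a given violation budget (Efroni et al., 2020). Here the benchmark is suboptimal and its violation is unknown. The closest negative results are the failure of Thompson sampling with approximation oracles (Wang and Chen, 2018) and the conflict between regret and identification in bandits (Bubeck et al., 2009; Simchi-Levi and Wang, 2023). We know of no earlier lower bound on violation relative to an MPC benchmark that holds for all algorithms.

This paper gives such a bound and shows that it is tight. For linear systems with a known convex objective, under Assumptions 1 and 2 below, the results are as follows, up to logarithmic factors.

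| Regret budget $R$ | Best worst-case excess violation |
|---|---|
| $T^{1/2}$ to $T^{2/3}$ | $T^{5/6}$ |
| $T^{2/3}$ to $T^{4/5}$ | $TR^{-1/4}$ |
| above $T^{4/5}$ | at most $T^{1/2}$ |

The exponent $5/6$ is caused by the nominal benchmark. Against the optimal stochastic controller, square-root regret would imply excess violation $\tilde O(T^{3/4})$. A nominal MPC, however, can plan to use an input that it never applies. The gain of that input then determines how closely the controller approaches a constraint, while its own closed-loop data reveal nothing about the gain.

We first describe the control problem and the two performance measures. We then extend Bayesian MPC, bound its violation, and construct the example that gives the matching lower bound.

## 2. Soft-constrained model predictive control as a benchmark policy

We study systems

$$x(k+1)=Ax(k)+Bu(k)+w(k)=\theta\phi(k)+w(k),\qquad k=0,\dots,N-1, \tag{1}$$

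with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb U\subset\mathbb R^m$, $\theta=[A\ B]$ and $\phi=(x,u)$. The disturbances are i.i.d., and $\theta$, $x(0)$ and the disturbances are independent. Norms are Euclidean or Frobenius unless indicated, and $y_+=\max\{y,0\}$.

The state constraints $g_i(x)\le0$ are softened by a slack variable with linear weight $c>0$. Eliminating the slack gives the penalty $\rho(x)=c\,(\max_i g_i(x))_+$, which is also our measure of violation. The cost and violation of a causal policy $\pi$ on plant $\theta$ are

$$V^\theta(\pi)=\mathbb E\sum_{k=0}^{N-1}\big[\ell(k,x(k),u(k))+\rho(x(k))\big],\qquad W^\theta(\pi)=\mathbb E\sum_{k=0}^{N-1}\rho(x(k)).$$

The nominal MPC law $\pi_\theta(k,x)$ is the first input of the solution of

$$\min_{u_i\in\mathbb U}\ \sum_{i=k}^{N-1}\big[\ell(i,x_i,u_i)+\rho(x_i)\big]\quad\text{s.t.}\quad x_k=x,\quad x_{i+1}=Ax_i+Bu_i. \tag{2}$$

**Assumption 1.** For some $K\ge\max\{n,m\}$:

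1. The prior is supported on a set $\Theta\subset\{\|\theta\|\le K\}$, and $w(k)$ is zero mean and $K$-sub-Gaussian.
2. The initial state satisfies $\|x(0)\|\le K$ and $\operatorname{Cov}x(0)\succeq I/K$.
3. The set $\mathbb U\subset\{\|u\|\le K\}$ is closed and convex and contains a ball of radius $1/K$.
4. The functions $\ell(k,\cdot,\cdot)$ on $\mathbb R^n\times\mathbb U$ and $\rho$ on $\mathbb R^n$ are known and $K$-Lipschitz. Both $\rho$ and $(x,u)\mapsto\ell(k,x,u)-\|u\|^2/(2K)$ are convex.

The letter $C$ denotes constants, possibly different at each occurrence, that depend only on $N$ and $K$ and are polynomial in $K$ for fixed $N$.

If two policies act on the same plant with the same initial state and disturbances, their state difference is a linear function of their input difference, with gain at most $C$. Since inputs are bounded, there is such a constant $C_0\ge1$ with

$$|V^\theta(\pi)-V^\theta(\pi')|+|W^\theta(\pi)-W^\theta(\pi')|\le C_0. \tag{3}$$

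The same bound holds from any starting time and state.

We write $\pi^*_\theta$ for the policy that minimizes $V^\theta$. Backward induction in the Bellman equation shows that its cost-to-go is convex and $C$-Lipschitz.

## 3. Problem formulation

The plant $\theta$ is drawn once from the prior and operated for episodes $e=0,\dots,T-1$, each with a fresh initial state and fresh disturbances. A learner knows $T$, the prior and all problem data except $\theta$. It selects a causal policy $\pi_e$ using independent randomness and the history $\mathbb D_e$. This history contains all earlier transitions, including those to $x(N)$, and all earlier random draws.

We measure the cumulative regret and the cumulative excess violation,

$$\mathrm{CR}=\mathbb E\sum_{e=0}^{T-1}\big[V^\theta(\pi_e)-V^\theta(\pi_\theta)\big],\qquad \mathrm{CV}=\mathbb E\sum_{e=0}^{T-1}\big[W^\theta(\pi_e)-W^\theta(\pi_\theta)\big]_+ . \tag{4}$$

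The first is the regret of Wabersich and Zeilinger (2020a), with the penalty included. The second charges only for violation beyond that of the true-parameter MPC. Its positive part prevents harm on the actual plant from being cancelled by caution on another one. Our lower bounds also hold if cancellation between episodes on the same plant is allowed.

Throughout, $\Lambda=1+\log T$.

## 4. Bayesian model predictive control with an identification phase

Matching the violation of $\pi_\theta$ may require experiments, and experiments add regret. However, $\pi_\theta$ is generally suboptimal, so a learner can first earn negative regret and then spend it. A similar use of a surplus over a baseline appears in conservative bandits (Wu et al., 2016).

> **Algorithm.** Parameters: integers $t,M\ge0$ and $1\le S\le T$.
>
> In each episode $e$, draw $S$ independent samples from the posterior given $\mathbb D_e$. Let $\theta_e$ be a sample $\theta'$ with the smallest value of $W^{\theta'}(\pi_{\theta'})$.
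>
> 1. If $e<t$, apply $\pi^*_{\theta_e}$.
> 2. If $t\le e<t+M$, apply independent inputs drawn uniformly from the ball in $\mathbb U$.
> 3. If $e\ge t+M$, apply the MPC law $\pi_{\theta_e}$.

Bayesian MPC is the case $t=M=0$, $S=1$. Taking $S>1$ is a form of optimistic posterior sampling (Agrawal and Jia, 2017). The algorithm serves to show which rates are attainable. Its first phase solves a stochastic control problem, and we make no claim about computational cost.

## 5. Upper bound on finite-time constraint violation

We bound the prediction error in closed loop, then the effect of identification, and then the violation incurred while earning a surplus. The first step follows the confidence-set argument of Russo and Van Roy (2014).

**Prediction error.** Let $\Gamma_e=I+\sum_{e'<e}\sum_k\phi_{k,e'}\phi_{k,e'}^\top$, and let $\hat\theta_e$ be the ridge estimate with unit regularization. We apply Theorem 2 of Abbasi-Yadkori et al. (2011) to each row of $\theta$. It states that, with probability at least $1-T^{-4}$, for all $e$,

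$$\|(\theta-\hat\theta_e)\Gamma_e^{1/2}\|\le\beta_e:=K\sqrt n\Big(1+\sqrt{\log\det\Gamma_e+2\log(nT^4)}\Big).$$

This confidence set is determined by $\mathbb D_e$. Each posterior sample therefore also lies outside it with probability at most $T^{-4}$. There are at most $T^2$ samples, so outside an event of probability $2T^{-2}$,

$$\|(\theta-\theta_e)\phi\|\le2\beta_T\|\Gamma_e^{-1/2}\phi\|\quad\text{for all }e,\phi.$$

Put $h_e=\sum_k\|\Gamma_e^{-1/2}\phi_{k,e}\|^2$, $L=\log\det\Gamma_T$ and $Y=\max_{k,e}\|\phi_{k,e}\|$. Since $\det\Gamma_{e+1}\ge(1+h_e)\det\Gamma_e$, we have $\sum_e\min\{1,h_e\}\le2L$. We use Cauchy–Schwarz for episodes with $h_e\le1$, and $\|\theta-\theta_e\|\le2K$ for the others. This gives

$$\sum_{e,k}\|(\theta-\theta_e)\phi_{k,e}\|\le2\beta_T\sqrt{2NTL}+4KNYL.$$

On the exceptional event, the sum is at most $2KNTY$. By (1), $Y\le C(1+\max_{k,e}\|w_{k,e}\|)$, so $\mathbb EY^2\le C\Lambda$. Also $L\le(n+m)\log(1+NTY^2)$, so $\mathbb EL^2\le C\Lambda^2$. Taking expectations and using Cauchy–Schwarz again,

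$$\mathbb E\sum_{e,k}\|(\theta-\theta_e)\phi_{k,e}\|\le C\Lambda\sqrt T. \tag{5}$$

To turn prediction errors into costs, we need regularity of the closed loop.

**Assumption 2.** For every $\theta\in\Theta$, let $U_k$ be either the cost-to-go or the violation-to-go of $\pi_\theta$ on plant $\theta$. Then $\bar U_k(y)=\mathbb E\,U_k(y+w)$ is $K$-Lipschitz on $\mathbb R^n$ for all $k\ge1$.

This is Assumption 1 of Wabersich and Zeilinger (2020a), taken on $\mathbb R^n$, with the absolute value outside the expectation, and imposed on the violation as well.

It holds automatically, with a constant $C$ in place of $K$, for $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge1/K$. Indeed, by (3), $U_k$ differs by a bounded function from the Lipschitz value of a constant input. The Gaussian laws with means $y,y'$ have total variation distance at most $\|y-y'\|/\sigma$.

If a Markov policy $\pi$ has cost-to-go $U_k$ on plant $\theta'$, with $U_N=0$, telescoping along its trajectory on plant $\theta$ gives

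$$V^\theta(\pi)-V^{\theta'}(\pi)=\mathbb E\sum_k\big[\bar U_{k+1}(\theta\phi(k))-\bar U_{k+1}(\theta'\phi(k))\big].$$

The same identity holds for $W$. With (5), we obtain

$$\mathbb E\sum_{e\ge t+M}\Big(|V^\theta(\pi_e)-V^{\theta_e}(\pi_e)|+|W^\theta(\pi_e)-W^{\theta_e}(\pi_e)|\Big)\le C\Lambda\sqrt T. \tag{6}$$

For $S=1$, the sample $\theta_e$ has the same marginal law as $\theta$. The third phase then contributes at most $C\Lambda\sqrt T$ to CR. The same argument, using the Lipschitz optimal cost-to-go, gives

$$\mathbb E\sum_{e<t}\big[V^\theta(\pi_e)-V^\theta(\pi_\theta^*)\big]\le C\Lambda\sqrt T\qquad(S=1). \tag{7}$$

Inequality (6) also shows in which sense Bayesian MPC controls violation. Its *signed* excess violation, averaged over the prior, is $\tilde O(\sqrt T)$. This bounds CV if the MPC of every plant in $\Theta$ has zero violation.

**Identification.** In the second phase, $\Sigma=\mathbb E[\phi(0)\phi(0)^\top]$ is known and satisfies $\Sigma\succeq I/C$. Given $\theta$, the $M$ matrices $x(1)\phi(0)^\top\Sigma^{-1}$ are i.i.d. with mean $\theta$ and $C$-sub-Gaussian entries.

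Their average is thus within $C\sqrt{\Lambda/M}$ of $\theta$, except with probability $T^{-4}$. The same holds with any later posterior sample in place of $\theta$. A union bound yields, for $1\le M\le T$,

$$\mathbb E\|\theta-\theta_e\|^{1/2}\le C(\Lambda/M)^{1/4},\qquad e\ge t+M. \tag{8}$$

Write the objective of (2) as a function $J_\theta$ of the input sequence. It is $1/K$-strongly convex, and $\sup|J_\theta-J_{\theta'}|\le C(1+\|x\|)\|\theta-\theta'\|$. The respective minimizers $\mathbf u,\mathbf u'$ therefore satisfy

$$\tfrac1K\|\mathbf u-\mathbf u'\|^2\le J_\theta(\mathbf u')-J_\theta(\mathbf u)+J_{\theta'}(\mathbf u)-J_{\theta'}(\mathbf u')\le C(1+\|x\|)\|\theta-\theta'\|.$$

Now telescope the cost-to-go and violation-to-go of $\pi_\theta$ along the trajectory of $\pi_{\theta'}$ on plant $\theta$. By Assumptions 1 and 2, step $k$ contributes at most $C\,\mathbb E\|\pi_{\theta'}(k,x(k))-\pi_\theta(k,x(k))\|$ in absolute value. As $\mathbb E\|x(k)\|\le C$, this is at most $C\|\theta-\theta'\|^{1/2}$. Hence (8) gives

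$$\mathbb E|V^\theta(\pi_e)-V^\theta(\pi_\theta)|+\mathbb E|W^\theta(\pi_e)-W^\theta(\pi_\theta)|\le C(\Lambda/M)^{1/4},\qquad e\ge t+M. \tag{9}$$

**Violation and suboptimality.** Run any policy $\pi$ and $\pi^*_\theta$ on plant $\theta$ with the same initial state and disturbances. Let $\mathbf u,\mathbf u^*$ be their input sequences.

The midpoint of these sequences is admissible and does not anticipate disturbances, so its expected cost is at least $V^\theta(\pi^*_\theta)$. By linearity of (1) and strong convexity, that cost is at most

$$\tfrac12V^\theta(\pi)+\tfrac12V^\theta(\pi^*_\theta)-\tfrac1{8K}\mathbb E\|\mathbf u-\mathbf u^*\|^2 .$$

Since $\rho$ is Lipschitz, it follows that

$$|W^\theta(\pi)-W^\theta(\pi_\theta^*)|\le C\,\mathbb E\|\mathbf u-\mathbf u^*\|\le C\sqrt{V^\theta(\pi)-V^\theta(\pi^*_\theta)}. \tag{10}$$

**Choice of parameters.** We use three choices, one for each row of the table.

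*Small budgets.* Let $G=\mathbb E[V^\theta(\pi_\theta)-V^\theta(\pi^*_\theta)]\in[0,C_0]$, which is determined by the known problem data. Take

$$S=1,\qquad M=\lceil T^{2/3}\rceil,\qquad t=\min\{T,\lceil C_0M/G\rceil\},$$

with $t=T$ if $G=0$. By (7), the first phase contributes at most $C\Lambda\sqrt T-tG$ to CR. The second contributes at most $C_0M$. It takes place only if $t<T$, in which case $tG\ge C_0M$. Together with (6), this gives $\mathrm{CR}\le C\Lambda\sqrt T$.

For the violation in the first phase, apply (10) to both $\pi_e$ and $\pi_\theta$. Cauchy–Schwarz and (7) bound its contribution by $C\Lambda^{1/2}T^{3/4}+Ct\sqrt G$. Since $tG\le2C_0M$, we have $t\sqrt G\le\sqrt{2C_0TM}$. Adding the other phases by (3) and (9),

$$\mathrm{CV}\le C\Lambda\big(T^{3/4}+\sqrt{TM}+M+TM^{-1/4}\big)\le C\Lambda T^{5/6}.$$

*Intermediate budgets.* For $T^{2/3}\le R\le T^{4/5}$, take $S=1$, $t=0$ and $M=\lfloor R/(2C_0)\rfloor$. If $R$ is at least a sufficiently large multiple of $\Lambda\sqrt T$, then $M\ge R/(4C_0)$ and

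$$\mathrm{CR}\le R/2+C\Lambda\sqrt T\le R,\qquad \mathrm{CV}\le R/2+CT(\Lambda/M)^{1/4}\le C\Lambda TR^{-1/4}.$$

*Large budgets.* Take $S=T$, $t=0$ and $M=\lceil T^{4/5}\rceil$ and consider the third phase. Given $\mathbb D_e$, the plant and the $T$ samples are i.i.d. Thus $W^{\theta_e}(\pi_{\theta_e})>W^\theta(\pi_\theta)$ has probability at most $1/(T+1)$. Both numbers are within $C$ of $N\rho(0)$. By (6), the third phase contributes at most $C\Lambda\sqrt T$ to CV. By (3) and (9), $\mathrm{CR}\le C\Lambda T^{4/5}$.

The identification episodes, however, can contribute up to $C_0M$ to CV. The last row of the table must therefore be read in a narrower sense: it bounds the violation incurred *after* identification. For the total CV with budgets above $T^{4/5}$, we prove only $\tilde O(T^{4/5})$. The first two rows count all episodes.

We have established the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a constant $C$ with the following properties.*

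*(a) For every $R$ with $C\Lambda\sqrt T\le R\le T^{4/5}$, the algorithm can be tuned so that*

$$\mathrm{CR}\le R,\qquad \mathrm{CV}\le\frac{C\Lambda T}{\max\{R,T^{2/3}\}^{1/4}}.$$

*(b) It can also be tuned so that CR and CV are at most $C\Lambda T^{4/5}$, and the episodes after the first $\lceil T^{4/5}\rceil$ contribute at most $C\Lambda\sqrt T$ to CV.*

If the benchmark in (4) were $\pi^*_\theta$, then (10) would give $\mathrm{CV}\le C\sqrt{T\cdot\mathrm{CR}}$ for every learner. This is $\tilde O(T^{3/4})$ at square-root regret. The next section shows that the nominal benchmark does not allow this rate.

## 6. Lower bound for all learning algorithms

**The system.** Fix $N\ge3$, $0<\varepsilon\le1/6$ and $12\varepsilon\le r\le384$. The state is $x=(s,y,v)\in\mathbb R\times\mathbb R\times\mathbb R^q$ and the input is $u=(a,z)\in[0,1]^2$. The dynamics are

$$s^+=a+\xi,\qquad y^+=bz-\varepsilon s+\eta,\qquad v^+=\zeta. \tag{11}$$

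The only unknown is the gain $b$. It equals $0$ on plant 0 and $\varepsilon^2$ on plant 1, and the plants are equally likely. The initial state is uniform on $[-1,1]^{q+2}$.

The noises are independent, with $\eta\sim\mathcal N(0,1)$. We treat two cases together:

- **(i)** $q=1$, and $\xi,\zeta$ are uniform on $\{-1,1\}$.
- **(ii)** $q=\lceil3\log(2T)\rceil$, and $\xi,\zeta$ are standard Gaussian.

In both cases $\mathbb P(\xi\ge1)\in[1/7,1/2]$. The probability $p=\mathbb P(\|\zeta\|_\infty<1)$ is zero in case (i) and at most $0.69^q\le1/(2T)$ in case (ii).

The constraint is $s\le1$, with $\rho(x)=(s-1)_+$. With $\lambda=r+2\mathbb P(\xi\ge1)$, the stage cost is

$$\ell(k,x,u)=\tfrac12\|u\|^2+\begin{cases}(\lambda+1)(a-\varepsilon)_+,&k=0,\\ \lambda(-s)_+-2z+4(z+\|v\|_\infty-1)_+,&k=1,\\ y_+,&k=2,\\0,&k>2.\end{cases}$$

Problem (2) is then a convex quadratic program. All predicted future values of $s$ lie in $[0,1]$, so the controller never plans a violation.

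**The MPC law.** For $k\ge2$ the optimal input is zero. At $k=1$ we have $a=0$, and $z$ minimizes

$$\tfrac12z^2-2z+4(z+\|v\|_\infty-1)_++(bz-\varepsilon s)_+.$$

On $[0,1]$, the slope is negative for $z<1-\|v\|_\infty$ and positive for $z>1-\|v\|_\infty$. Thus $z=(1-\|v\|_\infty)_+$ on both plants.

At $k=0$ the controller applies $z=0$. It predicts $v(1)=0$ and hence plans $z(1)=1$. Its input $a$ minimizes

$$\tfrac12a^2+(\lambda+1)(a-\varepsilon)_++(b-\varepsilon a)_+.$$

This gives $a(0)=0$ on plant 0 and $a(0)=\varepsilon$ on plant 1. The gain therefore determines the first input, although the applied input $z(1)$ is nonzero only with probability $p$.

The MPC law is 1-Lipschitz, and a change of the current state affects only the next value of $y$, which does not propagate further. The closed-loop cost-to-go and violation-to-go are thus Lipschitz with an absolute constant, even before taking expectations. Assumptions 1 and 2 hold with an absolute constant $K_0$ in case (i), and with $K=O(\Lambda)$ in case (ii).

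**The cost of an arbitrary policy.** Define

$$F(a)=\tfrac12a^2+(\lambda+1)(a-\varepsilon)_++\mathbb E\big[(a+\xi-1)_++\lambda(-a-\xi)_++(\eta-\varepsilon(a+\xi))_+\big]$$

and $c_0=4\mathbb E(\|\zeta\|_\infty-1)_++(N-2)\mathbb E(\xi-1)_+$.

The inputs $a(k)\ge0$ for $k\ge1$ can only increase the cost, as can the term $bz(1)\ge0$ in $y(2)$. Moreover,

$$-2z+4(z+\|v\|_\infty-1)_+\ge4(\|v\|_\infty-1)_+-2\cdot\mathbf 1\{\|v\|_\infty<1\}.$$

Every causal policy therefore satisfies, on either plant $j$,

$$V^j(\pi)\ge c_0-2p+\mathbb EF(a(0))+\tfrac12\mathbb E\sum_{k=0}^{N-1}z(k)^2. \tag{12}$$

Under the MPC law, the term $4(z+\|v\|_\infty-1)_+$ equals $4(\|v\|_\infty-1)_+$. The remaining contribution of $z(1)$ is at most $z^2/2-2z+bz\le0$. Writing $\pi^{(j)}$ for the MPC law of plant $j$, we get

$$V^0(\pi^{(0)})\le c_0+F(0),\qquad V^1(\pi^{(1)})\le c_0+F(\varepsilon). \tag{13}$$

For the violation, we use $\mathbb E(a+\xi-1)_+\ge\mathbb E(\xi-1)_++a\,\mathbb P(\xi\ge1)$, valid for $a\ge0$. It gives

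$$W^0(\pi)-W^0(\pi^{(0)})\ge\mathbb P(\xi\ge1)\,\mathbb E\,a(0)\ge0. \tag{14}$$

In case (i), $W^0(\pi^{(0)})=0$.

For $0<a<\varepsilon$,

$$F'(a)=a+\mathbb P(\xi>1-a)-\lambda\mathbb P(\xi<-a)-\varepsilon\mathbb P(\eta>\varepsilon(a+\xi)).$$

In both cases, $\mathbb P(\xi>1-a)-\mathbb P(\xi\ge1)$ and $\frac12-\mathbb P(\xi<-a)$ lie in $[0,0.4\varepsilon]$. Since $\lambda\le r+1$, $\varepsilon\le1/6$ and $r\ge12\varepsilon$,

$$-\tfrac34r\le-\tfrac r2-\varepsilon\le F'(a)\le-\tfrac r2+2\varepsilon+\tfrac r{15}\le-\tfrac14r.$$

For $a>\varepsilon$, the slope is at least $(\lambda+1)-\lambda-\varepsilon>0$. Thus $F$ is minimized at $\varepsilon$. With $D=F(0)-F(\varepsilon)$, the slope bounds give

$$\tfrac14r\varepsilon\le D\le\tfrac34r\varepsilon,\qquad F(a)-F(\varepsilon)\ge\tfrac34D\cdot\mathbf 1\{a\le\varepsilon/12\}. \tag{15}$$

**The regret of an arbitrary learner.** On plant $j$, let $\nu_j$ be the expected fraction of episodes with $a(0)>\varepsilon/12$. Let $Z_j$ be the expected value of $\sum_{e,k}z_{k,e}^2$. Combining (12), (13) and (15) and averaging over the plants,

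$$\mathrm{CR}+2pT\ge\tfrac34TD\Big(1-\frac{\nu_0+\nu_1}2\Big)-\tfrac12TD+\frac{Z_0+Z_1}4. \tag{16}$$

Given $R\le T^{4/5}$, choose

$$\bar R=\max\{R,T^{2/3}\},\qquad\varepsilon=\tfrac16\bar R^{-1/4},\qquad r=\frac{64\bar R}{\varepsilon T}.$$

These values are admissible, because $r=384\bar R^{5/4}/T\le384$ and $r/\varepsilon=2304\bar R^{3/2}/T\ge12$. By (15), $16\bar R\le TD\le48\bar R$.

If $\mathrm{CR}\le R$, the left side of (16) is at most $2\bar R\le TD/8$. Hence

$$\frac{\nu_0+\nu_1}2\ge\frac16,\qquad Z_0\le\tfrac52TD\le120\bar R. \tag{17}$$

The learner must therefore move towards the constraint in a constant fraction of episodes, and it has a limited budget for probing $b$.

We finish with the standard two-point testing argument. Let $P_j$ be the law of the whole history on plant $j$. Only the Gaussian transitions of $y$ depend on the plant. The chain rule for relative entropy gives

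$$\mathrm{KL}(P_0\|P_1)=\tfrac12\varepsilon^4Z_0\le\tfrac{60}{1296}<\tfrac1{18}.$$

Pinsker's inequality yields $|\nu_0-\nu_1|\le1/6$, so (17) implies $\nu_0\ge1/12$. By (14), the cumulated expected excess violation on plant 0 is at least

$$T\nu_0\cdot\frac{\varepsilon}{12}\cdot\frac17\ge\frac{T\bar R^{-1/4}}{6048}.$$

This proves the main result.

**Theorem 2.** *For every $N\ge3$, $T\ge1$ and $R\le T^{4/5}$, there is a problem with two equally likely plants, differing in one entry of $B$, on which every learner with $\mathrm{CR}\le R$ satisfies*

$$2\,\mathrm{CV}\ \ge\ \mathbb E\Big[\sum_e\big(W^\theta(\pi_e)-W^\theta(\pi_\theta)\big)\,\Big|\,\text{plant }0\Big]\ \ge\ \frac{10^{-4}\,T}{\max\{R,T^{2/3}\}^{1/4}}.$$

*The problem satisfies Assumptions 1 and 2 and can be chosen in either of two forms:*

*(i) It has three states, $K=K_0$, and the MPC of plant 0 never violates the constraint.*

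*(ii) It has standard Gaussian noise, with $n$ and $K$ of order $\Lambda$.*

Together with Theorem 1(a), this determines the trade-off.

**Corollary 3.** *Fix $N\ge3$ and $K\ge K_0$. For $C\Lambda\sqrt T\le R\le T^{4/5}$,*

$$\sup_{\text{problems}}\ \inf_{\text{learners with }\mathrm{CR}\le R}\mathrm{CV}=\tilde\Theta\Big(\frac T{\max\{R,T^{2/3}\}^{1/4}}\Big),$$

*where the supremum is over problems satisfying Assumptions 1 and 2.*

As usual for minimax bounds, the hard problem depends on $T$ and $R$. Two further consequences hold for fixed problems. Take case (i) with $\varepsilon=1/6$ and $r=2$, so that $p=0$ and $D\ge1/12$.

First, consider Bayesian MPC. Neither MPC law ever applies a nonzero $z$, so the posterior remains uniform. The cost of each law is the same on both plants, which gives $\mathrm{CR}=0$. On plant 0, the law with $a(0)=\varepsilon$ is drawn with probability $1/2$ and has expected violation $\varepsilon/2$.

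Second, let $b=\varepsilon^2$ be known and move the uncertainty into the objective. Replace the last term of $\ell(1,x,u)$ by

$$4(1-\theta_\ell)z+4\theta_\ell(z+|v|-1)_+,\qquad\theta_\ell\text{ uniform on }\{0,1\}.$$

For $\theta_\ell=0$, the MPC plans $z(1)=0$ and applies $a(0)=0$. For $\theta_\ell=1$, it applies $a(0)=\varepsilon$ as before.

Since $|v(1)|=1$ on every actual trajectory, the realized costs are unchanged, and (12)–(16) still hold with $j=\theta_\ell$. No state or cost measurement distinguishes the objectives, so $\nu_0=\nu_1$. If $\mathrm{CR}\le T/96\le TD/8$, then (16) gives $\nu_0\ge1/6$. By (14), the violation is then at least $T\nu_0\varepsilon/24\ge T/864$.

**Corollary 4.** *There are fixed problems with three states for which the following statements hold for all $T$. In each, the violation occurs on a plant of prior probability $1/2$ whose own MPC never violates the constraint.*

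*(a) Under Assumptions 1 and 2, Bayesian MPC has $\mathrm{CR}=0$ and cumulated expected violation $T/24$.*

*(b) With known dynamics and one unknown linear parameter in the convex objective, every learner with $\mathrm{CR}\le T/96$ has cumulated expected violation at least $T/864$.*

Neither argument uses the Gaussian law of $\eta$. Setting $\eta=0$ makes all states and costs bounded along every trajectory. Part (b) shows that Theorem 1 cannot be extended to unknown objectives without further assumptions.

## 7. Conclusion

A regret bound against a soft-constrained nominal MPC does not bound the violation on the plant at hand. For linear systems with a known convex objective, under Assumptions 1 and 2, Bayesian MPC can have linear excess violation. This can be improved to $\tilde O(T^{5/6})$ while keeping square-root regret, and no algorithm can improve the exponent. Larger regret budgets help only beyond $T^{2/3}$, and the two measures balance at $T^{4/5}$. We leave open the optimal total violation for budgets above $T^{4/5}$, and the exact exponent for nondegenerate Gaussian noise in a fixed state dimension.
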